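# A short proof of the MISE expansion for piecewise linear quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) compared the sample quantile function with two polygonal estimators passing through the midpoints of its steps. For an i.i.d. sample whose density $f$ is $C^1$ and positive on its compact support $[a,b]$, they showed that both estimators lower the mean integrated squared error (MISE) by $\frac1{4n^2}\int_a^b 1/f+\mathcal O(n^{-5/2})$. We give a short, self-contained proof, based on a difference of squares and one change of variables. It needs only that $f$ be Lipschitz and positive on $[a,b]$, and it reduces the remainder to $\mathcal O(n^{-3})$. This order is attained by one of the two estimators at the uniform distribution.

## 1. Introduction

Let $X_1^*<\dots<X_n^*$ be the order statistics of an i.i.d. sample with distribution function $F$ and density $f$ supported on $[a,b]$. The sample quantile function $F_n^{-1}$ is the staircase with height $X_k^*$ over $]\frac{k-1}n,\frac kn]$. Joining the midpoints of its steps gives a continuous estimator of $F^{-1}$, which goes back to Hazen (1914) and is among those listed by Hyndman and Fan (1996). Blanke and Bosq (2021) extended it to the whole of $[0,1]$ in two ways. Their main result, Theorem 2.4 of that paper, states that if $f$ is $C^1$ and positive on $[a,b]$, then either extension lowers the MISE by
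$$\frac1{4n^2}\int_a^b\frac{\mathrm dx}{f(x)}+\mathcal O(n^{-5/2}).$$

Second-order gains over sample quantiles were studied earlier for quasiquantiles by Reiss (1980), and for kernel estimators by Falk (1984) and Sheather and Marron (1990). The analogous question for the distribution function is treated in Blanke and Bosq (2018). For the expansion above, the only proof we know is the original one. It splits the difference of the risks into three integrals and expands each separately. It uses two lemmas from the 2018 paper, the asymptotics of a double integral, and a bound on the mean squared error of the sample quantiles.

We keep the difference in one piece and integrate it between two consecutive midpoints, where a symmetry leaves only a quadratic polynomial in one spacing. The expectation of this polynomial follows from a change of variables that makes the length of a uniform spacing independent of its location. The argument applies to any positive Lipschitz density on $[a,b]$ and gives the remainder $\mathcal O(n^{-3})$.

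Writing the estimators in terms of spacings is already done in Blanke and Bosq (2021), and the same two sums of spacings occur in their appendix. The independence we use is classical: it is a case of the neutrality of the Dirichlet law (Connor and Mosimann, 1969; see Pyke, 1965, for spacings). We verify it directly.

Section 2 contains the definitions and the whole proof. Section 3 explains where the simplification comes from. The appendix holds an exact computation for the uniform law, which the proof does not use.

## 2. The piecewise quantile estimators

### 2.1. Definition

Throughout, $n\ge2$. The estimators of Blanke and Bosq (2021) can be described as follows.

**Definition 2.1.** *On $[\frac1{2n},1-\frac1{2n}]$, both $G_{n1}^{-1}$ and $G_{n2}^{-1}$ are the polygonal line with vertices $(\frac{2k-1}{2n},X_k^*)$, $k=1,\dots,n$. On the two end intervals $[0,\frac1{2n}]$ and $[1-\frac1{2n},1]$:*

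1) *$G_{n1}^{-1}$ joins this line by segments to the points $(0,a)$ and $(1,b)$;*
2) *$G_{n2}^{-1}$ prolongs its first and last segments.*

We assume that

**(A)** *$f$ is Lipschitz on its support $[a,b]$, and $\inf_{[a,b]}f>0$.*

Every positive $C^1$ density on $[a,b]$ satisfies (A). Let $Q=F^{-1}:[0,1]\to[a,b]$ and $q=Q'=1/(f\circ Q)$. Then $q$ is bounded by $M=1/\inf f$ and is Lipschitz with constant $L=M^3\operatorname{Lip}(f)$. The substitution $x=Q(t)$ gives
$$I:=\int_0^1q(t)^2\,\mathrm dt=\int_a^b\frac{\mathrm dx}{f(x)}.$$
For $k=1,\dots,n-1$, put
$$D_k=X_{k+1}^*-X_k^*,\qquad q_k=q(k/n).$$
The constants in all $\mathcal O$ terms are nonrandom and depend only on $f$.

The variables $U_k^*=F(X_k^*)$ are uniform order statistics, and $X_k^*=Q(U_k^*)$. We use two textbook facts (David and Nagaraja, 2003, Chapter 2): $U_k^*$ has the law $\mathrm{Beta}(k,n+1-k)$, and $(U_k^*,U_{k+1}^*)$ has density
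$$\frac{n!}{(k-1)!\,(n-k-1)!}\,x^{k-1}(1-y)^{n-k-1},\qquad 0<x<y<1.\tag{1}$$

### 2.2. First properties

We begin with the gain between two consecutive midpoints. No probability is involved.

**Lemma 2.1.** *Under (A), for $j=1,2$ and $k=1,\dots,n-1$,*
$$W_k:=\int_{\frac{2k-1}{2n}}^{\frac{2k+1}{2n}}\Big[(F_n^{-1}-Q)^2-(G_{nj}^{-1}-Q)^2\Big]\mathrm dt=\frac{D_k^2}{6n}-\frac{q_kD_k}{12n^2}+\mathcal O\Big(\frac{D_k}{n^3}\Big).$$

*Proof.* Write $t=(k+s)/n$ with $0<|s|<\frac12$. Put $\sigma=\frac12\operatorname{sign}(s)$ and $m=\frac12(X_k^*+X_{k+1}^*)$. Then
$$F_n^{-1}(t)=m+\sigma D_k,\qquad G_{nj}^{-1}(t)=m+sD_k,\qquad Q(t)=Q(\tfrac kn)+\frac{sq_k}{n}+\mathcal O(n^{-2}).$$
The difference of squares therefore factors as
$$(\sigma-s)D_k\Big[2\big(m-Q(\tfrac kn)\big)+(\sigma+s)D_k-\frac{2sq_k}n+\mathcal O(n^{-2})\Big].$$
Since $\sigma-s$ is odd in $s$, the first term in the bracket contributes nothing to the integral. The result follows from $\mathrm dt=\mathrm ds/n$ and
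$$\int_{-1/2}^{1/2}(\sigma^2-s^2)\,\mathrm ds=\frac16,\qquad\int_{-1/2}^{1/2}2s(\sigma-s)\,\mathrm ds=\frac1{12}.\qquad\square$$

The end intervals need only a crude bound.

**Lemma 2.2.** *Under (A), if $H$ is any of $F_n^{-1}$, $G_{n1}^{-1}$, $G_{n2}^{-1}$, the two end intervals contribute $\mathcal O(n^{-3})$ to $\int_0^1\mathbb E(H-Q)^2\,\mathrm dt$.*

*Proof.* On $]0,\frac1{2n}]$ we have $|H-a|\le X_2^*-a\le MU_2^*$ and $|Q-a|\le M/(2n)$. As $\mathbb E(U_2^*)^2=\frac6{(n+1)(n+2)}$, the integrand is $\mathcal O(n^{-2})$ on this interval of length $\frac1{2n}$. At the other end, use $b$ and $1-U_{n-1}^*$ in place of $a$ and $U_2^*$. $\square$

It remains to find two moments of $D_k$. For $k=1,\dots,n-1$, let $V_k$ have the $\mathrm{Beta}(k,n-k)$ density
$$\beta_k(v)=(n-1)\binom{n-2}{k-1}v^{k-1}(1-v)^{n-k-1},\qquad 0<v<1.$$
Its mean is $k/n$ and its variance is $\frac{k(n-k)}{n^2(n+1)}\le\frac1{4n}$.

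**Lemma 2.3.** *Under (A), for $r=1,2$ and $k=1,\dots,n-1$,*
$$\mathbb E\,D_k^r=\frac{r!}{n^r}\,\mathbb E\big[q(V_k)^r\big]+\mathcal O(n^{-r-1}).$$

*Proof.* Let $S=U_{k+1}^*-U_k^*$ and $V=U_k^*/(1-S)$. Thus $V$ is the position of the gap once it has been closed and the remainder rescaled to $[0,1]$.

In (1), substitute $x=v(1-s)$ and $1-y=(1-v)(1-s)$, with $(s,v)\in\,]0,1[^2$ and Jacobian $1-s$. The density of $(S,V)$ is then $n(1-s)^{n-1}\beta_k(v)$. So $S$ and $V$ are independent, $V$ has the law of $V_k$, and
$$\mathbb E\,S^p=\frac{p!}{(n+1)\cdots(n+p)}=\frac{p!}{n^p}+\mathcal O(n^{-p-1}),\qquad p=1,2,3.$$

By the mean value theorem, $D_k=S\,q(\xi)$ for some $\xi\in[U_k^*,U_{k+1}^*]$. The point $V=U_k^*+VS$ lies in the same interval, so $|q(\xi)-q(V)|\le LS$. Hence
$$D_k^r=S^rq(V)^r+\mathcal O(S^{r+1}).$$
Take expectations and use the independence. $\square$

### 2.3. Mean integrated squared error

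The following statement contains Theorem 2.4 of Blanke and Bosq (2021), where $f$ is $C^1$, $[a,b]=[0,1]$ and the remainder is $\mathcal O(n^{-5/2})$.

**Theorem 2.4.** *Under (A), for $j=1,2$,*
$$\int_0^1\mathbb E\big(G_{nj}^{-1}(t)-F^{-1}(t)\big)^2\mathrm dt=\int_0^1\mathbb E\big(F_n^{-1}(t)-F^{-1}(t)\big)^2\mathrm dt-\frac1{4n^2}\int_a^b\frac{\mathrm dx}{f(x)}+\mathcal O(n^{-3}).$$

*Proof.* Let $\Delta_{nj}$ be the MISE of $F_n^{-1}$ minus that of $G_{nj}^{-1}$. By Lemma 2.2, $\Delta_{nj}=\sum_{k=1}^{n-1}\mathbb EW_k+\mathcal O(n^{-3})$. Lemmas 2.1 and 2.3 give each $\mathbb EW_k$ up to $\mathcal O(n^{-4})$, so
$$\Delta_{nj}=\frac1{n^3}\sum_{k=1}^{n-1}\mathbb E\Big[\frac{q(V_k)^2}3-\frac{q_k\,q(V_k)}{12}\Big]+\mathcal O(n^{-3}).\tag{2}$$
The expression in brackets equals $\frac1{24}\big[7q(V_k)^2-q_k^2+(q(V_k)-q_k)^2\big]$. We sum the three terms in turn.

- The binomial theorem gives $\sum_k\beta_k\equiv n-1$, so $\sum_k\mathbb E\big[q(V_k)^2\big]=(n-1)I$.
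- A Riemann sum for the Lipschitz function $q^2$ gives $\sum_kq_k^2=nI+\mathcal O(1)$.
- Since $\mathbb EV_k=k/n$, we have $\sum_k\mathbb E\big(q(V_k)-q_k\big)^2\le L^2\sum_k\operatorname{Var}V_k\le L^2/4$.

The sum in (2) is therefore $\frac{7-1}{24}\,nI+\mathcal O(1)$, and $\Delta_{nj}=\frac{I}{4n^2}+\mathcal O(n^{-3})$. $\square$

The next result, proved in the appendix, shows that the order of the remainder cannot be improved for $j=2$.

**Proposition 2.5.** *For the uniform distribution on $[0,1]$ and every $n\ge2$,*
$$\Delta_{n2}=\frac1{4n^2}-\frac{11n+6}{12n^2(n+1)(n+2)}.$$

## 3. Discussion

Two features account for the brevity of the proof. First, $F_n^{-1}$ and $F^{-1}$ are never separated. In Blanke and Bosq (2021), each is integrated on its own against $G_{nj}^{-1}-F_n^{-1}$. This creates boundary terms of order $n^{-2}$, such as $\mathbb E(1-X_n^*)/(4n)$, which must be identified and then cancel. Here these terms never appear, and Lemma 2.2 treats both estimators at once. The sampling error $m-Q(k/n)$ also drops out exactly in Lemma 2.1, so no estimate of the MISE of $F_n^{-1}$ itself is needed.

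Second, a single factorization of the density (1) gives both moments of every spacing. It takes the place of the double integral expansion and the repeated integrations by parts in the original proof.

The origin of the constant and of the two remainders is visible in (2). Replacing $q(V_k)$ there by $q_k$ costs $\mathcal O(\mathbb E|V_k-k/n|)=\mathcal O(n^{-1/2})$ in each bracket. This gives at once the constant $\frac13-\frac1{12}=\frac14$ and the original remainder $\mathcal O(n^{-5/2})$. Completing the square instead makes only the second power of $V_k-k/n$ appear, which gives $\mathcal O(n^{-3})$.

Like the original, our proof requires a compact support and a density bounded away from zero. It does not address the weighted risks on unbounded supports that Blanke and Bosq propose as an extension.

## Appendix

*Proof of Proposition 2.5.* Here $Q(t)=t$, so Lemma 2.1 holds without remainder, and $D_k$ is the variable $S$ of Lemma 2.3. Put $c_n=\frac1{(n+1)(n+2)}$. Then $\mathbb ED_k=(n+2)c_n$ and $\mathbb ED_k^2=2c_n$, whence
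$$\mathbb EW_k=w_n:=\frac{(3n-2)\,c_n}{12n^2}.$$

On the left end interval, write $t=(\frac12-u)/n$ with $0\le u<\frac12$. There $F_n^{-1}(t)=X_1^*$ and $G_{n2}^{-1}(t)=X_1^*-uD_1$, so the gain is
$$\frac1n\int_0^{1/2}uD_1\Big(2X_1^*-\frac{1-2u}n-uD_1\Big)\mathrm du=\frac1n\Big(\frac{X_1^*D_1}4-\frac{D_1}{24n}-\frac{D_1^2}{24}\Big).$$
With $S$ and $V$ taken at $k=1$, independence gives $\mathbb E(X_1^*D_1)=\mathbb EV\cdot\mathbb E[S(1-S)]=c_n$. The expected gain on this interval is thus $w_n/2$, and by symmetry it is the same on the right end interval. Altogether,
$$\Delta_{n2}=nw_n=\frac{3n-2}{12n(n+1)(n+2)}=\frac1{4n^2}-\frac{11n+6}{12n^2(n+1)(n+2)}.\qquad\square$$
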